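\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, geometry, hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}_f}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MT}{\mathcal{M}_{\mathrm{Trans}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\down}{\mathrm{down}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\ood}{\mathrm{OOD}}

\title{A Short Proof of the Elimination of Catastrophic Forgetting in Statistically Meaningful Geometry (SMG), with a Correction to Hallucination Containment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\tableofcontents

\begin{abstract}
Adapting a trained model to a new task can change its predictions on an old one. The culminating theorem of Statistically Meaningful Geometry (SMG), due to Cheng, Niu, Tong and Yau, states that a doubly projected update leaves the old predictions unchanged for every step size. We give a two-line proof: with the operators as specified in the original proof, the update is zero. The commentary accompanying the theorem suggests a stronger, task-relative statement in which the update need not be zero. We prove that statement too, by pairing the update with a single test function. Neither proof integrates along a path or uses a structural theorem of SMG. The other result announced in the abstract of that paper, a finite bound on out-of-distribution drift, is false as stated. We give a one-neuron counterexample and prove the bound under two additional hypotheses, neither of which can be dropped.
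\end{abstract}

\noindent\textbf{Key Phrases:} Information Geometry; Horizontal Projection; Sequential Adaptation; Catastrophic Forgetting; Conditional Expectation; Out-of-Distribution Drift.

\section{Introduction: Exact Retention and the Locality of Prediction}

An update that preserves a prediction to first order usually changes it at second order. A guarantee of exact retention for steps of every size therefore needs an explanation. In the SMG framework of Cheng, Niu, Tong and Yau \cite{CNTY}, the explanation is elementary. The prediction at an input $x$ depends only on the joint density above $x$, and the SMG update vanishes above the old inputs.

\subsection{What Is Proved? A Snapshot}

The abstract of \cite{CNTY} announces two results. We take as the main theorem the final one, \emph{Total Elimination of Catastrophic Forgetting} (Theorem~17, Section~8.4), which its authors introduce as a core theorem. We also treat the other, \emph{Geometric Containment of Generative Hallucinations} (Theorem~16, Section~8.3).

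\begin{enumerate}
\item \textbf{The main theorem.} Theorem~\ref{thm:main} is the forgetting theorem, with no added hypothesis. Its proof shows that the update, as specified, does not move the model at all.
\item \textbf{The task-relative form.} Theorem~\ref{thm:local} allows each projector to refer to its own task. It contains Theorem~\ref{thm:main} and covers non-zero updates. It shows that the whole conditional law is preserved on the old inputs.
\item \textbf{The containment theorem.} This cannot be proved at its stated strength, since Theorem~\ref{thm:counter} refutes it. Theorem~\ref{thm:diam} is a corrected version.
\end{enumerate}

\subsection{An Evaluation Against Earlier Work}

\subsubsection{The Original SMG Argument}

The only earlier proof of the main theorem known to us is the one in \cite{CNTY}. It invokes a fiber bundle theorem, writes the change in prediction as an integral of $d\pi_{f_\tau}$ along the step, and splits the integrand into two terms. It then asserts that a vector annihilated by $d\pi_{f_0}$ is annihilated on the old inputs by every $d\pi_{f_\tau}$. Our proofs work at one point and need none of these steps. The two identities behind Theorem~\ref{thm:main} both occur in the original proof, but the conclusion that the update vanishes is not drawn there.

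\subsubsection{Orthogonal Methods in Continual Learning}

Projecting a new gradient away from the directions that change old predictions is the idea of Orthogonal Gradient Descent \cite{OGD}. A Fisher-orthogonal variant appears in \cite{FOPNG}. Bennani, Doan and Sugiyama \cite[Theorem~2]{BDS} prove exact retention on stored samples for linearized networks. Cosentino \cite[Proposition~2.2]{PLATE} proves it for weight updates that annihilate the old activations in every layer. These results concern steps in weight space, whereas the SMG theorem concerns a step in the space of densities.

\subsubsection{Semiparametric Statistics}

In a conditional mean model, the scores orthogonal to the nuisance tangent space are classically known to be functions of $x$ multiplied by the residual \cite[Chapter~4]{Tsiatis}. The locality behind Theorem~\ref{thm:local} is implicit in that description, and the idea belongs to that theory. Our proof does not rely on the description.

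\subsection{Plan of the Paper}

Section~\ref{sec:framework} fixes the definitions. Section~\ref{sec:forgetting} proves the main theorem and its task-relative form. Section~\ref{sec:containment} treats containment, and Section~\ref{sec:conclusion} concludes.

\section{The Framework of Sequential Adaptation}
\label{sec:framework}

We recall from \cite[Section~8]{CNTY} only the objects needed to state the theorem. Identities between functions are understood almost everywhere.

\subsection{Densities, Predictions and Scores}

Let $X\subset\R^{d_x}$ carry a continuous, strictly positive probability density $p_E$. Let $Y=\R^{d_y}$ and $\sigma>0$.

\begin{definition}[Model and Predictive Profile]
\label{def:model}
An architecture is a continuous map $h:\Omega\times X\to Y$, where $\Omega\subset\R^W$. The model $\MT$ consists of the densities
\[
f(x,y;w)=p_E(x)\,(2\pi\sigma^2)^{-d_y/2}\exp\Big(-\frac{\|y-h(w,x)\|^2}{2\sigma^2}\Big).
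\]
The predictive profile of a function $q$ on $X\times Y$ is
\begin{equation}
\label{eq:pi}
[\pi(q)](x)=\frac{\int_Y y\,q(x,y)\,dy}{\int_Y q(x,y)\,dy},
\end{equation}
at those $x$ where the quotient is defined. The base is $\B=\pi(\MT)=\{h(w,\cdot):w\in\Omega\}$.
\end{definition}

Fix $f\in\MT$ and write $m=\pi(f)$. The ambient tangent space is the centered exponential Orlicz space \cite{PS}, equipped with the Fisher--Rao metric:
\[
T_f\M=\{u:\ \E\cosh(u/k)<\infty\text{ for some }k>0,\ \ \E u=0\},
\qquad g_f(u,v)=\E[uv].
\]
Its elements are square integrable. Differentiating \eqref{eq:pi} along $f(1+\epsilon u)$ at $\epsilon=0$ gives the differential $D=d\pi_f$:
\begin{equation}
\label{eq:D}
(Du)(x)=\E\big[(y-m(x))\,u(x,y)\mid x\big].
\end{equation}

\subsection{The Adaptation Step}

Let $f=f_{\pre}$ be the pre-trained state. Let $X_{\pre}$ and $X_{\down}$ be the old and new input domains.

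\begin{definition}[SMG Sequential Adaptation]
\label{def:step}
Let $G\in T_f\M$ be the downstream natural gradient. The update and the new state are
\begin{equation}
\label{eq:step}
U=-P_f^H\,(I-\Pi^H_{\pre})\,G,\qquad f_{\new}=f+\eta U.
\end{equation}
Here $P_f^H=I-\omega_f$, where the connection form $\omega_f$ is the $g_f$-orthogonal projection onto $\ker d\pi_f$. The operator $I-\Pi^H_{\pre}$ is the projection onto the historical vertical space $\mathrm{SID}_{\pre}=\ker d\pi_{f_{\pre}}$ along the historical horizontal space.
\end{definition}

This is Definition~21 of \cite{CNTY}, evaluated at $f_{\pre}$ as in Theorem~17 there. The identification $\mathrm{SID}_{\pre}=\ker d\pi_{f_{\pre}}$ is stated explicitly in the proof of that theorem.

\begin{remark}
The original statement presupposes that the gradient and the projections in \eqref{eq:step} are defined, and we presuppose nothing more. Our proofs use no property of $G$. This matters because an empirical loss involves point evaluations, which are not defined on Orlicz equivalence classes. Any tangent vector may serve as $G$, such as the natural gradient computed within a finite-dimensional model.
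\end{remark}

\section{Elimination of Catastrophic Forgetting via Vanishing of the Update}
\label{sec:forgetting}

We first prove the theorem as stated, and then the stronger form suggested by the commentary in \cite{CNTY}.

\subsection{The Main Theorem}

\begin{theorem}[Total Elimination of Catastrophic Forgetting]
\label{thm:main}
For the step of Definition~\ref{def:step} and every $\eta>0$,
\begin{equation}
\label{eq:goal}
\int_{X_{\pre}}\big\|[\pi(f_{\new})](x)-[\pi(f_{\pre})](x)\big\|^2\,dx=0.
\end{equation}
In particular the degradation constant $C$, the coefficient of $\eta^2$ in this integral, is zero.
\end{theorem}

\begin{proof}
The vector $v=-(I-\Pi^H_{\pre})G$ lies in $\ker d\pi_f$, on which $\omega_f$ is the identity. Hence $U=v-\omega_f v=0$ and $f_{\new}=f_{\pre}$.
\end{proof}

\subsection{The Task-Relative Form}

A zero update learns nothing. The commentary after Definition~21 of \cite{CNTY} intends more: the first projector should remove only what affects the old task, and the second should align the result with the new task. The following definition allows this.

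\begin{definition}[Vertical Space and Projection Relative to a Domain]
\label{def:relative}
For measurable $S\subset X$, let $\V_S=\{u\in T_f\M: Du=0\text{ on }S\}$. For $v,U\in T_f\M$, write $U=P_Sv$ if
\[
v-U\in\V_S\qquad\text{and}\qquad g_f(U,z)=0\quad\text{for all }z\in\V_S.
\]
\end{definition}

Put $A=X_{\pre}$. Whether $\mathrm{SID}_{\pre}$ means $\V_X$, as in Definition~\ref{def:step}, or the larger space $\V_A$, the vector $v=-(I-\Pi^H_{\pre})G$ lies in $\V_A$. This holds whichever historical metric defines $\Pi^H_{\pre}$. The update is then $U=P_Sv$, with $S=X$ for the global connection and $S=X_{\down}$ for the downstream one. One argument covers all of these cases.

\begin{theorem}[Task-Relative Elimination of Forgetting]
\label{thm:local}
Let $S\subset X$ be measurable, $v\in\V_A$ and $U=P_Sv$. Then $U=0$ on $A\times Y$. Consequently $f_{\new}=f+\eta U$ equals $f$ on $A\times Y$, and \eqref{eq:goal} holds for every $\eta>0$.
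\end{theorem}

\begin{proof}
Let $z=\one_A(x)U-\E[\one_AU]$, which lies in $T_f\M$ because $|\one_AU|\le|U|$. By \eqref{eq:D}, $D$ annihilates constants and commutes with multiplication by $\one_A(x)$. On $S$ we therefore have $Dz=\one_A\,DU=\one_A\,Dv=0$. Thus $z\in\V_S$, and since $\E U=0$,
\[
0=g_f(U,z)=\E[\one_AU^2].
\]
As $f>0$, this gives $U=0$ on $A\times Y$, and \eqref{eq:goal} follows from \eqref{eq:pi}.
\end{proof}

\begin{example}[Non-Zero Updates]
Let $b:X\to\R^{d_y}$ be bounded and measurable, vanishing outside $S\setminus A$, and let $G=\sigma^{-2}b(x)\cdot(y-m(x))$. Then $G\in T_f\M$ and $DG=b$, so $G\in\V_A$ and $P_AG=0$. Also $g_f(G,z)=\sigma^{-2}\E[b\cdot Dz]=0$ for every $z\in\V_S$, so $P_SG=G$. With $\Pi^H_{\pre}=P_A$ we get $U=-G$. Every bounded first-order change of prediction on $S\setminus A$ thus passes through both projectors intact.
\end{example}

\subsection{Exposition: The Scope of the Result}

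\subsubsection*{A. Other Conventions for the Step}

Since $U$ is a score, one may prefer to read $f+\eta U$ as $f(1+\eta U)$, or as $fe^{\eta U}/\E e^{\eta U}$ when the normalizer is finite. In each case $f_{\new}$ is a positive constant multiple of $f$ on $A\times Y$. The conditional law of $y$ given $x\in A$ is unchanged, so both theorems hold under all three conventions.

\subsubsection*{B. Directions Tangent to the Model}

A smooth curve in $\MT$ whose profile has velocity $\dot m$ has score $u=\sigma^{-2}\dot m(x)\cdot(y-m(x))$. The conditional covariance of $y$ is $\sigma^2I$, so
\begin{equation}
\label{eq:model}
Du=\dot m,\qquad g_f(u,u)=\sigma^{-2}\|\dot m\|^2_{L^2(p_E)},\qquad g_f(u,z)=\sigma^{-2}\E[\dot m\cdot Dz].
\end{equation}
The last identity shows that $P_Xu=u$. Hence $P_f^H$ is the identity on $T_f\MT$. Theorem~\ref{thm:local} with $S=X$ therefore also covers the case where the gradient and the historical projection are computed inside the model.

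\subsubsection*{C. What Is Not Claimed}

Both theorems, like the original, concern a step in density space. The state $f_{\new}$ need not belong to $\MT$, and a step in weight space can forget. For instance, take $X=[-2,2]$, $A=[-2,-1]$ and $h(w,x)=w\,x_++w^2(-x)_+$, where $r_+=\max(r,0)$. At $w=0$ the velocity $x_+$ vanishes on $A$. Yet moving to $w=\eta$ makes the integral in \eqref{eq:goal} equal to $7\eta^4/3$.

It also matters that a downstream projector acts on the ambient space $T_f\M$, as the operators in Definition~21 of \cite{CNTY} do. Keep $X$ and $A$, and let $S=[1,2]$. Consider the linear model spanned by $a_1=(x+1)_+$ and $a_2=(1-x)_+$. Within this model, the directions vanishing on $S$ are the multiples of $a_2$. The direction $a_1$ vanishes on $A$, but its projection orthogonal to $a_2$ in $L^2(p_E)$ is $a_1-ca_2$ with $c>0$, which does not.

\subsection{Summary}

This section has shown that:
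\begin{enumerate}
\item with the original operators, the update is zero everywhere;
\item with task-relative operators, it is zero above the old inputs, which is all that exact retention requires.
\end{enumerate}

\section{Hallucination Containment: A Counterexample and a Corrected Bound}
\label{sec:containment}

Theorem~16 of \cite{CNTY} concerns the flow $\dot f_t=-P^H_{f_t}\nabla^{\mathrm{nat}}\mathcal L_{\pre}(f_t)$ in $\MT$, where $\mathcal L_{\pre}$ is the empirical negative log-likelihood. For every domain $X_{\ood}\subset X\setminus X_{\pre}$, it asserts that
\begin{equation}
\label{eq:contain}
\sup_{t\ge0}\int_{X_{\ood}}\big\|[\pi(f_t)](x)-[\pi(f_0)](x)\big\|^2dx\le K_{\B}<\infty,
\end{equation}
with $K_{\B}$ a geometric constant of the base, independent of $W$. By \eqref{eq:model}, this flow is the ordinary natural gradient flow \cite{Amari} on $\B$, as the original proof also states. That proof then asserts that the path stays in a compact set, which need not be true.

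\subsection{Failure of the Unconditional Bound}

Euclidean gradient flows of neural networks are known to escape to infinity in some cases \cite{GJL,KDGJ}. The same mechanism applies here, and it carries the out-of-distribution predictions along with the weight.

\begin{theorem}[Unbounded Drift of a Single Neuron]
\label{thm:counter}
Let $X=[-2,2]$, $p_E=1/4$, $\sigma=1$, $X_{\pre}=[-2,-1]$, $X_{\ood}=[1,2]$ and
\[
h(w,x)=\ln(1+e^{wx}),\qquad w\in\R.
\]
This model is identifiable, and its Fisher information lies in $[1/6,\,4/3]$. For any sample $(x_i,y_i)_{i=1}^n$ with $x_i\in X_{\pre}$ and $y_i\le0$, the flow from $w_0=0$ exists for all $t\ge0$ and its loss tends to the infimum. Nevertheless, the supremum in \eqref{eq:contain} is infinite.
\end{theorem}

\begin{proof}
Identifiability follows from $h(w,x)-h(w,-x)=wx$. Put $s(r)=1/(1+e^{-r})$. By \eqref{eq:model}, the Fisher information is
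\[
J(w)=\frac14\int_{-2}^2x^2s(wx)^2\,dx.
\]
We have $s\le1$ everywhere, and $s(wx)\ge1/2$ on at least one of $[-2,0]$ and $[0,2]$. Hence $1/6\le J\le4/3$.

Up to a constant, the loss is $L(w)=\frac1{2n}\sum_i(h(w,x_i)-y_i)^2$, so the flow is
\[
\dot w=F(w):=-\frac{L'(w)}{J(w)}=\frac1{nJ(w)}\sum_{i=1}^n\big(h(w,x_i)-y_i\big)\,|x_i|\,s(wx_i).
\]
The function $F$ is smooth and strictly positive on $\R$. It is bounded on $[0,\infty)$, where $h(w,x_i)\le\ln2$. So $w_t$ exists for all $t\ge0$ and increases. A finite limit would be a zero of $F$, hence $w_t\to\infty$. Since $L$ is decreasing, $L(w_t)\to\inf L$.

For $x\in[1,2]$ and $w\ge\ln2$ we have $h(w,x)-h(0,x)\ge w-\ln2\ge0$. The integral in \eqref{eq:contain} is thus eventually at least $(w_t-\ln2)^2$, which tends to infinity.
\end{proof}

\begin{remark}
Such samples have positive probability under every member of the model. Replacing $w$ by $w_1+\dots+w_W$ leaves $\MT$ unchanged, so the example can have any number of weights.

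Requiring the trajectory to converge to a minimizer does not restore a bound depending only on $\B$. Take the single observation $(-1,h(R,-1))$ with $R>\ln2$. Then $F>0$ on $[0,R)$ and $F(R)=0$, so $w_t\to R$, an exact fit. The supremum in \eqref{eq:contain} is at least $(R-\ln2)^2$, and $R$ is arbitrary.
\end{remark}

\subsection{Containment on a Base of Finite Diameter}

The abstract of \cite{CNTY} describes the bound in terms of a finite diameter of $\B$. If finiteness is assumed, together with a lower bound on $p_E$, the result needs no dynamics. As usual, the Fisher--Rao distance is the infimum of the lengths of piecewise $C^1$ paths in $\B\subset L^2(p_E)$.

\begin{theorem}[Corrected Containment Bound]
\label{thm:diam}
Suppose that $\B$ has Fisher--Rao diameter $\Delta<\infty$ and that $p_E\ge c>0$ on $X_{\ood}$. Then \eqref{eq:contain} holds for every path in $\MT$, with $K_{\B}=\sigma^2\Delta^2/c$.
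\end{theorem}

\begin{proof}
By \eqref{eq:model}, a path in $\B$ from $m_0$ to $m_1$ has length
\[
\sigma^{-1}\int_0^1\|\dot m_r\|_{L^2(p_E)}\,dr\ \ge\ \sigma^{-1}\|m_1-m_0\|_{L^2(p_E)}.
\]
Taking the infimum over paths gives $c\int_{X_{\ood}}\|m_1-m_0\|^2dx\le\|m_1-m_0\|^2_{L^2(p_E)}\le\sigma^2\Delta^2$.
\end{proof}

\begin{remark}
Neither hypothesis can be dropped. Theorem~\ref{thm:counter} shows this for the diameter. For the lower bound on $p_E$, take $X=\R$, $h(w,x)=w$ with $w\in(-1,1)$, and $X_{\ood}$ of infinite Lebesgue measure. The diameter is $2/\sigma$, but every non-constant trajectory violates \eqref{eq:contain}.
\end{remark}

\section{Conclusion and Future Research Directions}
\label{sec:conclusion}

The SMG forgetting theorem holds because the update vanishes above the old inputs. With the original operators this is immediate, and with task-relative operators it follows from one orthogonality relation. The containment theorem fails as stated. It holds on a base of finite diameter when the input density is bounded below on the evaluation domain, whether or not the updates are filtered.

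Two questions remain for applications. The first is which architectures can realize the density-space step by a change of weights. The second is which constraints on a family of networks keep the diameter $\Delta$ bounded as $W$ grows.

\end{document}
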